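# Replacing Migration by Declared Durations in Cloud Graph Scheduling

Claude

*Autonomous unpublished manuscript*

## Abstract

Ghaderi, Shakkottai and Srikant model a stream processing cluster as a queueing system whose jobs are graphs. A job pays for every edge placed across two machines, and it should not be interrupted once it has started. We ask how much is lost by forbidding interruptions when each job declares its exact duration on arrival.

We consider finitely many job types with Poisson arrivals of known rates, and duration laws that have a density component and an exponential moment. We show that every online scheduler that preempts and migrates jobs can be converted into one that never interrupts a job. The average cost rises by at most $\epsilon$. Each mean queue length $Q$ becomes at most $(1+\phi)Q+O(\log\frac1{\epsilon\delta})$, where $\delta$ is the slack in the load and $\phi>0$ is any fixed constant. In particular, the optimal mean queue lengths with and without interruptions are asymptotically equal in heavy traffic. The construction uses random subset sums to make parallel jobs finish almost simultaneously. Small examples show that the logarithmic term is necessary, and that it can become polynomial if durations are hidden or deterministic.

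**Keywords:** Graph Partitioning, Non-preemptive Scheduling, Random Subset Sums, Heavy Traffic

## 1 Introduction

A stream processing job is a graph of tasks that exchange data for as long as the job runs. A cluster scheduler assigns these tasks to slots on machines, and tries to keep both the traffic between machines and the queues small. Moving a running job would often help, but it requires saving and transferring the state of every task.

Ghaderi, Shakkottai and Srikant [7] introduced a queueing model of this problem and gave two algorithms for it. Their frame-based algorithm chooses a new configuration every $T$ time units. It comes within $\epsilon$ of the optimal cost with queues of size $O(1/\epsilon)$, but it interrupts the jobs that are running when a frame ends. Their randomized algorithm never interrupts a job, but its guarantee allows queues that are exponential in a power of $1/\epsilon$.

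Neither algorithm knows how long a job will run. Yet the motivating example of [7] is a query that counts a hashtag for two hours, so its duration is part of the request. This suggests a question. *If jobs declare their durations, how much is the right to interrupt them still worth?*

The obvious use of durations is to avoid starting a job that would outlast the frame. This leaves an idle gap of constant length in each frame, so a relative loss of $\epsilon$ needs frames of length about $1/\epsilon$. One can do much better. About $T$ jobs arrive in a frame, and they have exponentially many subsets. If durations have a density, some subset typically fills the frame to within $e^{-\Omega(T)}$. Frames of logarithmic length should then suffice.

We turn this observation into a general conversion theorem. The scheduler to be converted is arbitrary. It may use the durations, so the jobs that it leaves waiting need not resemble a random sample. It may also have no spare time in which to absorb our errors. Finally, the jobs used to complete a frame are served out of turn, and we must show that this barely increases the number of jobs in the system.

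### 1.1 Related Work

Non-preemptive scheduling under packing constraints has mostly been studied for throughput. Maguluri, Srikant and Ying [13] use frames with known bounded durations and lose a fraction of order $1/T$ of the capacity. Later algorithms do not need the durations [7, 15]. Mean response times are analyzed for particular non-preemptive policies in [3, 4], with unknown exponential durations.

With known durations and preemption, Grosof et al. [8] obtain heavy-traffic optimal mean response time for multiserver jobs whose server needs satisfy divisibility conditions. Xie et al. [18] study heavy-traffic optimality with known durations in the generalized switch. Both compare with a resource-pooled system. Our theorem compares directly with an arbitrary preemptive scheduler. Under our assumptions, it therefore transfers guarantees of this kind to schedulers that never preempt.

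The closest conversion results that we know concern packet switches. Ganjali, Keshavarzian and Shah [6] turn cell-based schedulers into packet-based ones while preserving throughput. Attiya, Hay and Keslassy [1] use frames to emulate an output-queued switch in packet mode, with a trade-off between speedup and additional delay. We use no speedup.

Several ingredients come from earlier work. The exponential density of random subset sums is due to Lueker [12], and our proof of the version we need follows the volume-growth argument of [5, 12]. The union bound in our logarithmic lower bound is the usual one for number partitioning [9]. Tracking a fluid allocation by discrete schedules is in the spirit of Shah, Walton and Zhong [17]. We pass from work to the number of jobs by a variant of the integral identity in [16]. The two-rate rule behind Corollary 2 goes back to Berry and Gallager [2], and Neely [14] obtained logarithmic trade-offs for piecewise linear costs when service can be reallocated freely.

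### 1.2 Main Contributions

The positive results assume Poisson arrivals of known rates and exactly declared durations, whose laws have a density component and an exponential moment. The exponential laws of [7] qualify.

- **Removing Interruptions from Any Scheduler.** Theorem 1 preserves the cost up to $\epsilon$ and the mean backlog of each type up to an additive $O(\log\frac1{\epsilon\delta})$. It preserves each mean queue length up to the same term and a factor $1+\phi$. The additive term is polynomial in the numbers of slots and job types.

- **Heavy Traffic and the Cost–Queue Trade-off.** Near any boundary point of the capacity region with positive coordinates, the ratio of the optimal mean queue lengths with and without interruptions tends to one. No resource pooling condition is needed. At almost every interior load, a cost gap of $\epsilon$ is attainable without interruptions with queues of size $O(\log\frac1\epsilon)$.

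- **Lower Bounds.** The logarithmic term in the queue bound is necessary, in both $\epsilon$ and $\delta$. In the same examples, hiding the durations raises the lower bounds to order $1/\epsilon$ and $1/\delta$. In an example with declared but deterministic durations, the loss is at least of order $\delta^{-1/2}$.

### 1.3 Notations

We write $\mathbb 1\{\cdot\}$ for an indicator, $x^+=\max(x,0)$, and $\mathbb E[X;\mathcal E]=\mathbb E[X\mathbb 1\{\mathcal E\}]$. Empty sums are zero, and inequalities between vectors hold coordinatewise.

We use Kingman's bound [11]: if $\xi_1,\xi_2,\dots$ are i.i.d. with negative mean and finite variance, then
$$\mathbb E\sup_{k\ge0}\sum_{i=1}^k\xi_i\le\frac{\operatorname{Var}\xi_1}{2|\mathbb E\xi_1|}.\tag{1}$$

## 2 System Model and Definitions

*Cluster, Templates and Configurations:* We follow [7]. The machines have $M$ slots in total. There are $J$ job types, each given by a nonempty graph with at most $M$ nodes. A *template* of type $j$ maps the nodes of graph $j$ to distinct slots. Its cost is the number of edges whose ends lie on different machines. A *configuration* $C$ is a set of templates on disjoint slots. It has $n_j(C)$ templates of type $j$ and total cost $b(C)$. Thus $\sum_jn_j(C)\le M$ and $0\le b(C)\le M^2$.

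*Arrivals and Durations:* The system starts empty. Jobs of type $j$ arrive as a Poisson process of rate $\lambda_j$. Their durations are copies of a positive random variable $S_j$ with law $F_j$. All arrival processes and durations are independent. The load is $\rho_j=\lambda_j\mathbb ES_j$. Unless stated otherwise, a duration is revealed when its job arrives.

**Definition 1 (Regular Law).** A law on $(0,\infty)$ is *regular* if its absolutely continuous part is nonzero and $\mathbb Ee^{aS}<\infty$ for some $a>0$.

*Schedulers:* Schedulers are online, may be randomized, and know the rates and the laws. We distinguish three classes, each contained in the next.

1. An *interruption-free* scheduler keeps a job in one template from its start to its completion.
2. A *migrating* scheduler may pause, resume and move jobs at any time, at no charge.
3. A *fluid* scheduler chooses at each time a probability vector $p(t)$ on configurations and pays at rate $\sum_Cp_C(t)b(C)$. It divides service of total rate at most $\sum_Cp_C(t)n_j(C)$ among the type-$j$ jobs in any way.

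In the first two classes, the occupied templates form a configuration $C(t)$, each serves one job at unit rate, and the cost rate is $b(C(t))$.

*Performance Measures:* Let $Q_j(t)$ be the number of type-$j$ jobs in the system, and let the *backlog* $W_j(t)$ be their total remaining duration. Put
$$\bar Q_j=\limsup_{h\to\infty}\frac1h\int_0^h\mathbb EQ_j(t)\,dt.$$
Define the mean backlog $\bar W_j$ and the average cost rate $\bar G$ in the same way. A scheduler is *stable* if every $\bar Q_j$ is finite.

## 3 Problem Formulation

**Definition 2 (Capacity Region and Static Problem).** The capacity region $\Lambda$ is the convex hull of the vectors $n(C)$. For $r\in\Lambda$, let
$$G^\star(r)=\min\Big\{\sum_Cp_Cb(C):\ p\text{ a probability vector},\ \sum_Cp_Cn(C)\ge r\Big\}.$$

The static problem in [7] is written in terms of template frequencies. Here these frequencies are required to come from a distribution on configurations. The function $G^\star$ is convex and piecewise affine.

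Under a stable scheduler, $\sum_j\mathbb EQ_j(h)$ is bounded along some sequence $h\to\infty$. For every $x$,
$$\mathbb EW_j(h)\le x\,\mathbb EQ_j(h)+\lambda_jh\,\mathbb E[S_j;S_j>x].$$
Along that sequence, therefore,
$$\mathbb EW_j(h)=o(h)\quad\text{for all }j.\tag{2}$$
Hence type $j$ is served at average rate $\rho_j$ along the sequence, and $\bar G\ge G^\star(\rho)$.

We are given a fluid scheduler, called the *reference*, whose quantities carry the superscript "ref". Our goal is an interruption-free scheduler on the same cluster whose cost, backlogs and queue lengths are all nearly as small as those of the reference.

## 4 A Frame-Based Algorithm without Service Interruptions

Assume $(1+\delta)\rho\in\Lambda$, and fix a probability vector $p^\circ$ with $\sum_Cp^\circ_Cn(C)=(1+\delta)\rho$. The algorithm has parameters $T,\ell,\eta,\theta>0$, an integer $m$, and an interval $[x_1,x_2]$ for each type. Their values are fixed in Section 6. *Frame* $k$ is the interval $((k-1)T,kT]$, and *epoch* $k$ is the time $kT$.

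For each type, take the first $Mm$ arrivals of the frame with durations in $[x_1,x_2]$. Split them in order of arrival into $M$ *kits* of $m$ jobs. A kit is *good* if there is $y_0\ge0$ such that
$$\text{for every }y\in[y_0,y_0+\ell],\text{ some subset of the kit has total duration in }[y,y+\eta].\tag{3}$$
A frame is *good* if every type has $M$ full kits and all of them are good. In a *bad* frame no kits are formed.

A job is *long* if its duration exceeds $\ell$. All other jobs wait in a *pool*. At epoch $k$, a pool job is *ordinary* unless it belongs to a kit of frame $k$. Unused kit jobs thus become ordinary at the next epoch.

The following procedure removes from the pool a list of jobs to be run consecutively in one template.

> **Algorithm 1: List Filling Procedure** (for a template of type $j$)
>
> 1. If the frame is good, take a type-$j$ kit not yet used at this epoch, with its value $y_0$, and set the target to $T-y_0-\ell$. Otherwise set the target to $T$.
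> 2. Move ordinary type-$j$ jobs to the list, shortest first, until their total duration $z$ is at least the target. If they run out before that, stop.
> 3. If the frame is good, append a subset of the kit with total duration in $[T-z,T-z+\eta]$.

A *batch* is a configuration with a list for each template. Its *length* is the largest total duration of a list. The main algorithm simulates the reference on the actual arrivals, and keeps a *credit* $a_C\ge0$ for each configuration, initially zero.

> **Algorithm 2: Packed Frames (PF)**
>
> **At epoch $k$:**
>
> 1. Release each long job of frame $k$ as a batch by itself, in any template. Add the other arrivals to the pool.
> 2. Increase each $a_C$ by
> $$(1-\theta)\int_{(k-1)T}^{kT}p^{\rm ref}_C(t)\,dt+\theta\,\frac{1+\delta/2}{1+\delta}\,Tp^\circ_C.$$
> 3. Replace the credits by nonnegative credits with at most $J+2$ nonzero entries and the same value of $\sum_Ca_C\,(1,n(C),b(C))$.
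> 4. If some $a_C\ge T$, select one such configuration $C_k$ and subtract $T$ from its credit. Fill a list for each of its templates by Algorithm 1 and release the batch. Otherwise put $C_k=\emptyset$.
>
> **In the cluster:** Run the released batches one at a time, in order of release. All lists of a batch start together.

The reduction in line 3 is possible by Carathéodory's theorem for cones in $\mathbb R^{J+2}$. A batch starts only after the preceding one has finished, so PF is interruption-free.

**Theorem 1.** *Fix a finite set $\mathcal F$ of regular laws, $\lambda_0>0$ and $\phi\in(0,1]$. There is a constant $K=K(\mathcal F,\lambda_0,\phi)$ with the following property. Consider any cluster and job types with $F_j\in\mathcal F$ and $\lambda_j\ge\lambda_0$. Let $\epsilon,\delta\in(0,\frac12]$, suppose $(1+\delta)\rho\in\Lambda$, and put $L=\log\frac{JM}{\epsilon\delta}$. For every fluid reference, PF satisfies, for all $j$,*
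$$\bar G\le\bar G^{\rm ref}+\epsilon,$$
$$\bar W_j\le\bar W_j^{\rm ref}+KJM^2L,$$
$$\bar Q_j\le(1+\phi)\,\bar Q_j^{\rm ref}+KJM^2L.$$

The proof is in Section 6. In the next two corollaries, the cluster, the job types and the regular laws are fixed. They are proved in Appendix A.

**Corollary 1.** *Let $\rho^\star$ be a boundary point of $\Lambda$ with positive coordinates, and let $\rho=\rho^\star/(1+\delta)$. Let $Q_{\rm free}(\delta)$ and $Q_{\rm mig}(\delta)$ be the infima of $\sum_j\bar Q_j$ over interruption-free and over migrating schedulers. Then $Q_{\rm free}(\delta)/Q_{\rm mig}(\delta)\to1$ as $\delta\to0$.*

**Corollary 2.** *Let $\rho$ be an interior point of $\Lambda$ near which $G^\star$ is affine. This includes all interior loads outside finitely many hyperplanes. Then, as $\epsilon\to0$, there are interruption-free schedulers with*
$$\bar G\le G^\star(\rho)+\epsilon,\qquad\sum_j\bar Q_j=O\big(\log\tfrac1\epsilon\big).$$

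*Remark 1. Other Packing Constraints:* The proofs use only a few properties of configurations. They form a finite family closed under deleting templates, every type fits by itself, template costs are nonnegative, and $n(C)$ and $b(C)$ obey the bounds of Section 2. The results therefore also hold for multiserver and multiresource jobs with finitely many types.

*Remark 2. Complexity:* Since $m=O(L)$, all subset sums of a kit can be listed with a number of arithmetic operations polynomial in $JM/(\epsilon\delta)$. PF still has to simulate the reference, so it does not remove the hardness of graph partitioning.

## 5 Limits of Scheduling without Interruptions

We use three small systems.

- **System I** has one machine with four slots. Type 1 is the complete graph on four nodes, and type 2 is a single edge. Durations are exponential with mean one, and $\rho=(\frac34,\frac12)/(1+\delta)$.
- **System II** has the same types and durations, one machine with four slots, and two machines with one slot each. Its load is $\rho=(\frac34,\frac54)$.
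- **System III** has one machine with five slots. Types 1, 2, 3 have $5,2,3$ nodes and deterministic durations $1,1,\sqrt2$. Its load is $\rho=(\frac34,\frac14,\frac14)/(1+\delta)$.

**Theorem 2.** *There is $c_0>0$ such that the following holds for all sufficiently small $\delta,\epsilon>0$. Each system has a stable migrating scheduler with $\bar Q_2\le3$. In System II this scheduler has $\bar G\le G^\star(\rho)+\epsilon$, and in Systems I and II it does not use the durations.*

*Now take any stable interruption-free scheduler, with $\bar G\le G^\star(\rho)+2\epsilon$ in the case of System II.*

*(a) With declared durations, $\bar Q_2\ge c_0\log\frac1\delta$ in System I and $\bar Q_2\ge c_0\log\frac1\epsilon$ in System II.*

*(b) If durations are revealed only at completion, these bounds become $c_0/\delta$ and $c_0/\epsilon$.*

*(c) In System III, $\bar Q_2\ge c_0\delta^{-1/2}$.*

Part (a) shows that the queue bound of Theorem 1 has the right dependence on $\epsilon$ and on $\delta$. System II satisfies the hypothesis of Corollary 2, so that bound cannot be improved in general either. Parts (b) and (c) show that neither the declarations nor the density assumption can simply be dropped. The proof is in Appendix B.

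## 6 Proofs

This section proves Theorem 1. Constants in $O(\cdot)$ depend only on $\mathcal F,\lambda_0,\phi$.

*Proof Outline.* There are four steps.

- Step 1 shows that bad frames are exponentially rare and fixes the parameters.
- Step 2 bounds the cost and the time that a released batch spends in the system.
- Step 3 compares the pool with the reference, for all duration thresholds at once.
- Step 4 converts this comparison into a bound on the number of jobs.

### Step 1: Good Kits and the Choice of Parameters

For each $F\in\mathcal F$, choose $0<x_1<x_2<x_3$ such that the absolutely continuous part of $F$ gives positive mass to both $[x_1,x_2]$ and $(x_2,x_3]$. The following is a version of Lueker's theorem [12].

**Lemma 1.** *For every sufficiently small $c>0$ and all sufficiently large $m$, a kit of $m$ independent samples from $F$ conditioned on $[x_1,x_2]$ satisfies (3), with $\ell=cm$ and $\eta=e^{-cm}$, with probability at least $1-e^{-cm}$.*

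*Proof.* The conditioned law dominates $f(x)\,dx$ for some bounded $f\ge0$ with positive integral. The law of the difference of two samples therefore dominates a continuous function whose value at zero is $\int f^2>0$. Put $d=2x_2$. For a large enough fixed $r$, the sum $Y$ of $r$ independent differences has a law that dominates $g$ times Lebesgue measure on $[-d,d]$, for some $g>0$.

Use at most half of the kit to form $s=\lfloor m/(4r)\rfloor$ independent copies $Y_1,\dots,Y_s$ of $Y$. Let $y_0$ be the sum of the samples that appear with a minus sign. For each $U\subseteq\{1,\dots,s\}$, the number $y_0+\sum_{i\in U}Y_i$ is a subset sum of the kit.

Take $m$ large enough that $\eta\le x_2$, and define
$$R_0=[0,\eta/2],\qquad R_i=\big(R_{i-1}\cup(R_{i-1}+Y_i)\big)\cap[0,d].$$
For each $z\in R_s$, some sum $\sum_{i\in U}Y_i$ lies in $[z-\eta/2,z]$. Let $v_i$ be the Lebesgue measure of $R_i$, so that $v_{i-1}\le v_i\le2v_{i-1}$. Given $Y_1,\dots,Y_{i-1}$, the mean of $v_i-v_{i-1}$ is
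$$\int_{[0,d]\setminus R_{i-1}}\mathbb P(Y\in z-R_{i-1})\,dz\ \ge\ g\,v_{i-1}(d-v_{i-1}).$$

Put $\Phi_i=d/v_i-1$. Then
$$\Phi_{i-1}-\Phi_i\ge\frac{d\,(v_i-v_{i-1})}{2v_{i-1}^2},$$
and so $\mathbb E\Phi_i\le(1-gd/2)\,\mathbb E\Phi_{i-1}$. Since $\Phi_0\le2d/\eta$ and $d-v_s\le d\,\Phi_s$, Markov's inequality gives
$$\mathbb P(d-v_s\ge\eta/2)\le4d^2e^{2cm}(1-gd/2)^s\le e^{-cm}$$
for small $c$ and large $m$.

Suppose $d-v_s<\eta/2$. For each $y\in[0,x_2]$, the interval $[y+\eta/2,y+\eta]$ then meets $R_s$, so some $\sum_{i\in U}Y_i$ lies in $[y,y+\eta]$. The partial sums of the unused samples rise from $0$ to at least $mx_1/2$ in steps of at most $x_2$. Adding a suitable partial sum proves (3) whenever $c\le x_1/2$. ∎

Fix one $c\le\frac14$ that works for all $F\in\mathcal F$. For each $F$, with $S\sim F$, put
$$\gamma=\frac{\phi\,\mathbb E[S;x_2<S\le x_3]}{32x_3},$$
and choose $x_0\in(0,x_1)$ with $\mathbb P(S\le x_0)\le\gamma$. Choose $\kappa\in(0,1]$ such that, for every $F\in\mathcal F$,
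$$\kappa\le2\gamma\lambda_0x_0,\qquad\kappa\le\tfrac12\lambda_0F([x_1,x_2]).\tag{4}$$
Let $\bar x$ be the maximum of $1$ and all the values $x_2$. With a constant $K_1$ chosen in Lemma 2, set
$$m=\lceil K_1L\rceil,\qquad\ell=cm,\qquad\eta=e^{-cm},\qquad T=\frac{Mm\bar x}{\kappa},$$
$$\theta=\frac{\phi\epsilon\delta}{4M^2},\qquad\sigma=\frac{\theta\delta}{2+2\delta},\qquad\Gamma=(J+2)T.$$
Then $T\ge1$ and $M\Gamma=O(JM^2L)$. The kits of one type in one frame have total duration at most $\kappa T$.

Define the *excess* of frame $k$ by
$$X_k=\ell\,\mathbb 1\{\text{frame }k\text{ is bad}\}+\text{total duration of the long jobs of frame }k.$$
It depends only on the arrivals of frame $k$. Hence the $X_k$ are i.i.d., whatever the reference does.

**Lemma 2.** *For a sufficiently large $K_1=K_1(\mathcal F,\lambda_0,\phi)$, we have $\ell\ge\bar x$ and*
$$\max\{\eta,\ \mathbb EX_k,\ \mathbb EX_k^2\}\le\sigma/4.$$

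*Proof.* By (4), the number of arrivals of a given type in a frame with durations in $[x_1,x_2]$ is Poisson with mean at least $2Mm$. By the Chernoff bound, it is below $Mm$ with probability at most $e^{-m/4}$. With Lemma 1, a frame is bad with probability at most $2JMe^{-cm}$.

The total duration of the long jobs is compound Poisson, with mean $T\sum_j\lambda_j\mathbb E[S_j;S_j>\ell]$ and variance $T\sum_j\lambda_j\mathbb E[S_j^2;S_j>\ell]$. We have $\sum_j\lambda_j=O(M)$ because $\sum_j\rho_j\le M$. The exponential moments now show that all three quantities in the lemma are $O(JM^4e^{-c'm})$ for a constant $c'>0$. Finally, $JM^4/\sigma=O(e^{6L})$ and $L\ge\log4$. None of these constants depends on $K_1$, so a large $K_1$ suffices. ∎

We can now check Algorithm 1. Kit jobs are not long, since $\ell\ge\bar x$. For a good kit, (3) implies $y_0+\ell\le mx_2\le T$, so the target is nonnegative. Ordinary jobs have duration at most $\ell$. If the target is reached, then $T-z\in[y_0,y_0+\ell]$, and the subset required in line 3 exists. Thus:

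**(P1)** Every list has total duration at most $T+\eta$ in a good frame, and at most $T+\ell$ in a bad frame.

**(P2)** Every list has total duration at least $T$, unless the ordinary jobs of its type run out.

### Step 2: Cost and Delay of the Batches

Each epoch adds a total credit of $(1-\sigma)T$. After each epoch the total credit is at most $\Gamma$. Indeed, if a configuration is selected, the total does not increase. Otherwise at most $J+2$ credits are nonzero, and each is below $T$.

Let $D_j(i,k)=\int_{iT}^{kT}\sum_Cp^{\rm ref}_C(t)n_j(C)\,dt$ be the service that the reference offers to type $j$ between epochs $i$ and $k$. Line 3 of PF preserves the total time, service and cost of the credits. For $0\le i\le k$, this gives
$$T\cdot\#\{\text{selections at epochs }i+1,\dots,k\}\le(1-\sigma)(k-i)T+\Gamma,\tag{5}$$
$$T\sum_{l=i+1}^kn_j(C_l)\ge(1-\theta)D_j(i,k)+\theta\big(1+\tfrac\delta2\big)\rho_j(k-i)T-M\Gamma,\tag{6}$$
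$$T\sum_{l=1}^kb(C_l)\le\int_0^{kT}\sum_Cp^{\rm ref}_C(t)b(C)\,dt+\theta M^2kT.\tag{7}$$

By (P1), the batches released at epoch $l$ cost at most $Tb(C_l)+M^2(\eta+X_l)$. Lemma 2 and (7) yield
$$\bar G\le\bar G^{\rm ref}+M^2(\theta+\sigma/2)\le\bar G^{\rm ref}+\epsilon.$$
This is the first assertion of Theorem 1.

Let $B_k$ be the time needed, just after epoch $k$, to finish all released batches. Define
$$Z_k^-=\max_{1\le i\le k}\sum_{l=i}^{k-1}\Big(X_l-\frac{\sigma T}2\Big),\qquad Z_k^+=\sup_{i\ge k}\sum_{l=k+1}^{i}\Big(X_l-\frac{\sigma T}2\Big),$$
and put $Z_k=Z_k^-+X_k+Z_k^+$. The variables $Z_k^\pm$ are nonnegative and independent of the arrivals of frame $k$. By (1) and Lemma 2, each has mean at most $\frac12$.

**Lemma 3.** *For all $k'\ge k\ge1$,*
$$B_{k'}\le3\Gamma+Z_k+(k'-k)\,\sigma T/2.$$

*Proof.* By Lindley's recursion, $B_{k'}$ is the maximum over $1\le i\le k'$ of the total length released at epochs $i,\dots,k'$, minus $(k'-i)T$. By (P1), (5) and $\eta/T\le\sigma/2$, that total length is at most
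$$\big(1+\tfrac\sigma2\big)\big[(1-\sigma)(k'-i+1)T+\Gamma\big]+\sum_{l=i}^{k'}X_l.$$
Hence
$$B_{k'}\le3\Gamma+\max_{1\le i\le k'}\Big[\sum_{l=i}^{k'}X_l-(k'-i)\frac{\sigma T}2\Big].$$
For $i\le k$, the bracket is at most $Z_k$. For $i>k$, it is at most $\sum_{l=k+1}^{k'}X_l\le Z_k^++(k'-k)\sigma T/2$. ∎

In particular, $\mathbb EB_k\le3\Gamma+2$.

### Step 3: Comparing the Pool with the Reference

Fix a type $j$. From now on all jobs are of this type, and we drop its index. Fix an epoch $k$ and a time $t\in[kT,(k+1)T)$. For $x\in(0,\infty]$, an *$x$-job* is a job whose original duration is at most $x$. We use the following quantities:

- $H_x(i,k)$ is the total duration of the $x$-jobs that arrive in $(iT,kT]$.
- $P_x(k)$ is the total duration of the $x$-jobs in the pool just after epoch $k$.
- $W_x^{\rm ref}(t)$ is the remaining duration of the $x$-jobs in the reference.

Put
$$\Xi_x(i,k)=H_x(i,k)-T\sum_{l=i+1}^kn(C_l),$$
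$$\Delta_k=2M\Gamma+\theta\max_{0\le i\le k}\Big[H_\infty(i,k)-\big(1+\tfrac\delta2\big)\rho\,(k-i)T\Big].$$
By (1), and since $\theta\le\delta$,
$$\mathbb E\Delta_k\le2M\Gamma+\frac{\theta\,\mathbb ES^2}{\delta\,\mathbb ES}=O(M\Gamma).$$

The reference performs at most $D(i,k)$ work between epochs $i$ and $k$, and at most $MT$ between $kT$ and $t$. So $H_x(i,k)-D(i,k)\le W_x^{\rm ref}(t)+MT$. Combining this with (6) and $T+MT\le M\Gamma$ gives
$$T+\Xi_x(i,k)\le W_x^{\rm ref}(t)+\Delta_k\qquad\text{for all }x\text{ and all }i\le k.\tag{8}$$

Let $\tau_x$ be the last epoch up to $k$ at which no ordinary $x$-job is left after the lists have been filled. Epoch $0$ qualifies. Put
$$\tau=\tau_{x_2},\qquad\alpha=(k-\tau)T.$$

**Lemma 4.** *For every $x\in(0,\infty]$,*
$$P_x(k)\le T+\Xi_x(\tau_x,k)+\kappa\alpha\,\mathbb 1\{x<x_2\}\le W_x^{\rm ref}(t)+\Delta_k+\kappa\alpha\,\mathbb 1\{x<x_2\}.$$

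*Proof.* The only $x$-jobs left after epoch $\tau_x$ are kit jobs, so $P_x(\tau_x)\le\kappa T\le T$.

At each epoch $l$ with $\tau_x<l\le k$, an ordinary $x$-job is left over. By (P2), each of the $n(C_l)$ lists has total duration at least $T$. Ordinary jobs are taken shortest first, so all those taken are $x$-jobs. The kit jobs taken have total duration at most $\kappa T$, and they too are $x$-jobs if $x\ge x_2$. Epoch $l$ therefore removes $x$-jobs of total duration at least $Tn(C_l)-\kappa T\,\mathbb 1\{x<x_2\}$.

Sum over $l$, and note that $\tau_x\ge\tau$ when $x<x_2$. This gives the first inequality. The second is (8). ∎

Every job present at time $t$ is in the pool, is in a released batch, or arrived after $kT$. Hence
$$W(t)\le P_\infty(k)+MB_k+H_\infty(k,k+1).$$
Lemmas 3 and 4 give $\mathbb EW(t)\le\mathbb EW^{\rm ref}(t)+O(M\Gamma)$. This proves the second assertion of Theorem 1.

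### Step 4: From Work to the Number of Jobs

The last term in Lemma 4 arises because kit jobs overtake shorter jobs. To control it, we show that $\alpha$ is large only when the reference also has a long queue.

**Lemma 5.** $\ 4\gamma\lambda\,\mathbb E\alpha\le\frac\phi4\,\mathbb EQ^{\rm ref}(t)+O(M\Gamma)$.

*Proof.* Let $H'=H_{x_3}-H_{x_2}$ and $\nu=\lambda\mathbb E[S;x_2<S\le x_3]$. Since $P_{x_2}(k)\ge0$, Lemma 4 gives $\Xi_{x_2}(\tau,k)\ge-T$. By (8),
$$H'(\tau,k)=\Xi_{x_3}(\tau,k)-\Xi_{x_2}(\tau,k)\le W_{x_3}^{\rm ref}(t)+\Delta_k\le x_3Q^{\rm ref}(t)+\Delta_k.$$
Therefore
$$\frac{\nu\alpha}2\le x_3Q^{\rm ref}(t)+\Delta_k+\max_{0\le i\le k}\Big[\frac\nu2(k-i)T-H'(i,k)\Big].$$
The increments in the maximum have mean $-\nu T/2$ and variance at most $x_3\nu T$. By (1), the maximum has mean at most $x_3$. Take expectations, multiply by $\phi/(4x_3)$, and use $4\gamma\lambda=\phi\nu/(8x_3)$. ∎

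**Lemma 6.** *The number $N_k$ of jobs in the pool just after epoch $k$ satisfies*
$$\mathbb EN_k\le\big(1+\tfrac\phi4\big)\,\mathbb EQ^{\rm ref}(t)+O(M\Gamma).$$

*Proof.* Since $x_0<x_1$, an $x_0$-job never belongs to a kit. All $x_0$-jobs in the pool therefore arrived after epoch $\tau$. Their number is at most
$$2\gamma\lambda\alpha+\max_{0\le i\le k}\big[\#\{x_0\text{-jobs arriving in }(iT,kT]\}-2\gamma\lambda(k-i)T\big].$$
These jobs arrive at rate at most $\gamma\lambda$, so by (1) the maximum has mean at most $\frac12$.

Each pool job of duration above $x_0$ contributes exactly one to $\int_{x_0}^\infty P_x(k)x^{-2}dx$. Each job of the reference contributes at most one to $\int_{x_0}^\infty W_x^{\rm ref}(t)x^{-2}dx$. By Lemma 4 and (4), the number of pool jobs of duration above $x_0$ is at most
$$Q^{\rm ref}(t)+\frac{\Delta_k+\kappa\alpha}{x_0}\le Q^{\rm ref}(t)+\frac{\Delta_k}{x_0}+2\gamma\lambda\alpha.$$
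Add the two bounds and apply Lemma 5. ∎

It remains to count the jobs outside the pool. Consider a job that arrives in frame $k$ and is released at epoch $k'\ge k$. It is counted in $N_k,\dots,N_{k'-1}$. By Lemma 3, its time in the system is at most
$$T+(k'-k)T+B_{k'}\le\big(1+\tfrac\sigma2\big)(k'-k)T+4\Gamma+Z_k.$$
If instead it has not been released by epoch $h\ge k$, it spends at most $T+(h-k)T$ in the system during $[0,hT]$. Let $A_k$ be the number of arrivals in frame $k$. Summing over jobs gives
$$\int_0^{hT}Q(t)\,dt\le\big(1+\tfrac\sigma2\big)T\sum_{k=1}^{h-1}N_k+\sum_{k=1}^hA_k(4\Gamma+Z_k).\tag{9}$$

The variable $A_k$ is Poisson with mean $\lambda T$ and is independent of $Z_k^\pm$. By Cauchy–Schwarz and Lemma 2, $\mathbb E[A_kX_k]\le\lambda T+1$. Since $\lambda=O(M)$, the last sum in (9) has mean $hT\cdot O(M\Gamma)$. For the first sum, average Lemma 6 over $t\in[kT,(k+1)T)$. Dividing by $hT$ and letting $h\to\infty$, we obtain
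$$\bar Q\le\big(1+\tfrac\sigma2\big)\big(1+\tfrac\phi4\big)\bar Q^{\rm ref}+O(M\Gamma)\le(1+\phi)\,\bar Q^{\rm ref}+O(JM^2L).$$
This completes the proof of Theorem 1. ∎

## 7 Conclusions

When durations are declared exactly and have regular laws, the right to preempt and migrate jobs is worth little. It can be given up for an additional cost $\epsilon$, a factor $1+\phi$ in the mean queue lengths, and a logarithmic additive term, which is necessary in general. The randomness of the durations is useful here, since it supplies the subsets that align completion times.

We have not determined whether the factor $1+\phi$ can be removed, or the best dependence on $J$ and $M$. The algorithm also relies on exact durations. It would be useful to know how the loss grows from logarithmic to polynomial as the declarations become noisy.

## References

[1] H. Attiya, D. Hay, and I. Keslassy. Packet-mode emulation of output-queued switches. *IEEE Transactions on Computers*, 2010.

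[2] R. A. Berry and R. G. Gallager. Communication over fading channels with delay constraints. *IEEE Transactions on Information Theory*, 2002.

[3] Z. Chen, A. Anggraito, D. Olliaro, A. Marin, M. Ajmone Marsan, B. Berg, and I. Grosof. Improving nonpreemptive multiserver job scheduling with Quickswap. arXiv:2509.01893, 2025.

[4] Z. Chen, I. Grosof, and B. Berg. Improving multiresource job scheduling with Markovian service rate policies. *Proc. ACM Meas. Anal. Comput. Syst.*, 9(2), 2025.

[5] A. da Cunha, F. d'Amore, F. Giroire, H. Lesfari, E. Natale, and L. Viennot. Revisiting the random subset sum problem. In *European Symposium on Algorithms*, 2023.

[6] Y. Ganjali, A. Keshavarzian, and D. Shah. Cell switching versus packet switching in input-queued switches. *IEEE/ACM Transactions on Networking*, 2005.

[7] J. Ghaderi, S. Shakkottai, and R. Srikant. Scheduling storms and streams in the cloud. arXiv:1502.05968, 2015.

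[8] I. Grosof, Z. Scully, M. Harchol-Balter, and A. Scheller-Wolf. Optimal scheduling in the multiserver-job model under heavy traffic. *Proc. ACM Meas. Anal. Comput. Syst.*, 2022.

[9] N. Karmarkar, R. M. Karp, G. S. Lueker, and A. M. Odlyzko. Probabilistic analysis of optimum partitioning. *Journal of Applied Probability*, 1986.

[10] F. P. Kelly. *Reversibility and Stochastic Networks*. Wiley, 1979.

[11] J. F. C. Kingman. Some inequalities for the queue GI/G/1. *Biometrika*, 1962.

[12] G. S. Lueker. Exponentially small bounds on the expected optimum of the partition and subset sum problems. *Random Structures & Algorithms*, 1998.

[13] S. T. Maguluri, R. Srikant, and L. Ying. Stochastic models of load balancing and scheduling in cloud computing clusters. In *IEEE INFOCOM*, 2012.

[14] M. J. Neely. Optimal energy and delay tradeoffs for multiuser wireless downlinks. *IEEE Transactions on Information Theory*, 2007.

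[15] K. Psychas and J. Ghaderi. On non-preemptive VM scheduling in the cloud. arXiv:1807.00851, 2018.

[16] Z. Scully, I. Grosof, and M. Harchol-Balter. The Gittins policy is nearly optimal in the M/G/k under extremely general conditions. *Proc. ACM Meas. Anal. Comput. Syst.*, 2020.

[17] D. Shah, N. S. Walton, and Y. Zhong. Optimal queue-size scaling in switched networks. *Annals of Applied Probability*, 2014.

[18] R. Xie, Z. Scully, R. Righter, and I. Grosof. Optimal scheduling in generalized switch in heavy traffic. arXiv:2609.17735, 2026.

## Appendix A: Proofs of the Corollaries

*Proof of Corollary 1.* Both infima are finite. To see this, apply Theorem 1 to the fluid reference that serves each type by processor sharing at the constant rate $\rho_j^\star$. For every fixed $\phi$, Theorem 1 with $\epsilon=\frac12$ also gives
$$Q_{\rm mig}(\delta)\le Q_{\rm free}(\delta)\le(1+\phi)\,Q_{\rm mig}(\delta)+O\big(\log\tfrac1\delta\big).$$
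It is enough to show that $Q_{\rm mig}(\delta)/\log\frac1\delta\to\infty$.

The polytope $\Lambda$ is downward closed in $\mathbb R_+^J$. So there is $v\ge0$ with $v\cdot\rho^\star=1$ and $v\cdot n(C)\le1$ for all $C$. Put $u=1/\delta$ and $x=K_2\log u$, with $K_2$ a large constant. For $t\ge u$, let $Y$ be the total duration of the arrivals in $(t-u,t]$ whose durations are at most $x$, with type $j$ weighted by $v_j$.

The exponential moments give $\mathbb EY\ge u-2$ for small $\delta$. The variable $Y$ is compound Poisson with variance $\Theta(u)$, and its jumps have bounded third moments. By the central limit theorem, $\mathbb E(Y-u)^+=\Omega(\sqrt u)$.

Any scheduler performs weighted work at most $u$ in this interval. Hence $\sum_jQ_j(t)\ge(Y-u)^+/(x\max_jv_j)$, and $Q_{\rm mig}(\delta)=\Omega\big(\delta^{-1/2}/\log\frac1\delta\big)$. ∎

*Proof of Corollary 2.* Choose $\zeta>0$ so that the box $\prod_j[\rho_j-\zeta,\rho_j+\zeta]$ lies in the interior of $\Lambda$ and $G^\star$ is affine on it. For an integer $N$, let
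$$r_j(q)=\begin{cases}0,&q=0,\\ \rho_j-\zeta,&1\le q\le N,\\ \rho_j+\zeta,&q>N.\end{cases}$$
Consider the fluid reference that serves type $j$ by processor sharing at total rate $r_j(Q_j)$. The vector $r$ of these rates lies in $\Lambda$, and the reference provides it at cost $G^\star(r)$.

Each type forms a symmetric queue. By [10, Section 3.3], its stationary law is $\pi_j(q)\propto\prod_{i=1}^q\rho_j/r_j(i)$, whatever the duration law. Consequently
$$\bar Q_j^{\rm ref}\le N+O(1),\qquad\pi_j(0)\le(1-\zeta/\rho_j)^N,\qquad\sum_q\pi_j(q)r_j(q)=\rho_j.$$
The vector $r$ has mean $\rho$ and lies in the box unless some queue is empty. Therefore $\bar G^{\rm ref}\le G^\star(\rho)+O(\sum_j\pi_j(0))$. Some $N=O(\log\frac1\epsilon)$ makes the error at most $\epsilon/2$. Now apply Theorem 1 with $\epsilon/2$ and $\phi=1$. ∎

## Appendix B: Proof of Theorem 2

Call the largest machine the *main* machine. A running job is *internal* if all its nodes are on it. A time is *wasted* unless internal jobs fill the main machine.

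*The static optimum of System II.* The cost of a template is at least half the number of its nodes outside the main machine. It exceeds this by at least $\frac12$ if the template has nodes both on and off the main machine. At a wasted time, either such a template is in use or the main machine has an empty slot. Hence
$$2b(C)\ge4n_1(C)+2n_2(C)-4+\mathbb 1\{\text{wasted}\}.\tag{10}$$
Equality holds for the unwasted configurations, whose vectors $n(C)$ are $(1,0)$, $(1,1)$, $(0,2)$ and $(0,3)$. The load $\rho$ is interior to their convex hull. So $G^\star(r)=2r_1+r_2-2$ near $\rho$, and $G^\star(\rho)=\frac34$.

*The migrating schedulers.* Within each type, jobs are served in order of arrival.

In System I, run two type-2 jobs whenever at least two are present, and otherwise offer the machine to type 1. After the first type-2 arrival, $Q_2-1$ is an M/M/1 queue of load $\rho_2/2\le\frac14$. Type 1 is offered a fraction $1-\rho_2/2>\rho_1$ of the time.

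In System II, use the following rule for type 2:

- If $Q_2=1$, run the job on the two small machines.
- If $Q_2\ge3$, run one job on the small machines and two internally.
- On each entry to $Q_2=2$, run both jobs internally with probability $z$. Otherwise run only one, on the small machines.

Offer the main machine to type 1 whenever type 2 is not using it. The fraction $g(z)$ of time during which type 2 uses the main machine is continuous in $z$. The birth–death equations give $g(0)=\frac{125}{552}<\frac14<\frac{25}{67}=g(1)$. Choose $z$ with $g(z)=\frac14-\frac\epsilon2$.

The cost is the fraction of time during which the small machines are busy, which is $\frac54-2g(z)=\frac34+\epsilon$. The process $(Q_2-2)^+$ is dominated by an M/M/1 queue of load $\frac5{12}$, so $\bar Q_2\le2+\frac57$. Type 1 is offered a fraction $\frac34+\frac\epsilon2$ of the time.

In System III, run one type-2 job whenever there is one, and otherwise offer the machine to type 1. Offer three slots to type 3 whenever no type-1 job is running. Type 2 is an M/D/1 queue of load at most $\frac14$. Types 1 and 3 are offered fractions $1-\rho_2>\rho_1$ and $1-\rho_1>\rho_3$ of the time.

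In every case $\bar Q_2\le3$. Each other type sees an on–off server that is independent of its own input and is on for a fraction of time exceeding its load. This server is regenerative, and its cycle lengths have an exponential moment. Applying (1) at regeneration times gives a finite mean backlog. For these exponential or deterministic durations, the mean queue length is then finite too.

*A typical window.* Now take an interruption-free scheduler as in the theorem. Put $w=5\delta$ in Systems I and III, and $w=5\epsilon$ in System II. Let $h$ be large and belong to the sequence in (2). The expected fraction of $[0,h]$ that is wasted is at most $w$. In System II this follows from (10). In the other systems it follows because the mean number of empty slots tends to $M\delta/(1+\delta)<w$.

Put $q=\bar Q_2+1$ and $u=K_3q$, where $K_3>5000$ is a large absolute constant. Choose $t$ uniformly in $[0,h]$, independently of everything else. Call a type-2 job *fresh* if it arrives in the window $(t,t+u]$. Let $\beta=1$ in System II and $\beta=0$ otherwise. Consider the following events:

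1. An internal type-1 job is running at each of the times $t$ and $t+u$.
2. Both $Q_2(t)$ and $Q_2(t+u)$ are at most $100q$.
3. The wasted time $\omega$ in the window is at most $100wu$.
4. There are at most $2u$ fresh jobs, and those of duration at most $4$ have total duration at least $(\beta+0.1)u$.

At most one type-1 job runs at a time, and it is internal unless the time is wasted. So event 1 has probability at least $2(\rho_1-w)-1-o(1)\ge0.45$, where $o(1)$ refers to $h\to\infty$. By Markov's inequality, events 2 and 3 fail with total probability at most $0.03+o(1)$. For large $K_3$, event 4 fails with probability at most $0.01$ by the law of large numbers. In System II this uses $\frac54(1-5e^{-4})>1.13$. The intersection $\mathcal E$ of the four events thus has probability at least $\frac13$.

If $wu\ge10^{-4}$, then $q=\Omega(1/w)$, which implies every claimed bound. Assume from now on that $wu<10^{-4}$, so that $\omega\le0.01u$ on $\mathcal E$.

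We claim that on $\mathcal E$ some fresh job runs internally during the window. Non-internal type-2 jobs receive service at total rate at most $\beta$ at unwasted times, and at most $2$ at wasted times. If the claim failed, the fresh jobs of duration at most $4$ would have remaining work at least $0.08u>400q$ at time $t+u$. This contradicts event 2.

By event 1, every internal job of type 2 or 3 that runs during the window both starts and finishes within it.

*Part (a).* At most two internal type-2 jobs run at once. Their service intervals in the window can therefore be split into two classes, each consisting of disjoint intervals. The total durations of the two classes differ by at most the time during which exactly one such job runs, and this time is wasted. On $\mathcal E$ we obtain
$$\Big|\sum_ie_is_i\Big|\le100wu\qquad\text{for some }e_i\in\{-1,0,1\}.$$
Here $s_i$ ranges over the durations of the type-2 jobs present at $t$ and of the first $\lfloor2u\rfloor$ type-2 arrivals after $t$. At least one of these arrivals has $e_i\ne0$.

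Condition on $t$ and on the history up to $t$, with $Q_2(t)\le100q$. The durations of later arrivals are independent, with density at most one. So each coefficient vector of this kind satisfies the inequality with probability at most $200wu$. A union bound gives
$$\tfrac13\le3^{100q+2u}\cdot200wu.$$
Since $u=K_3q$, we conclude that $q=\Omega(\log\frac1w)$.

*Part (b).* With hidden exponential durations, each running job completes with intensity one, and almost surely no two jobs complete together. On $\mathcal E$, the last internal type-2 job of the window completes while no other internal type-2 job is running. Such completions have intensity at most $\mathbb 1\{\text{wasted}\}$, so their expected number in the window is at most $(w+o(1))u$. This gives $wu\ge\frac13$, contrary to our assumption. Hence $wu\ge10^{-4}$ and $q=\Omega(1/w)$.

*Part (c).* On $\mathcal E$, let $k_2\ge1$ and $k_3\ge0$ be the numbers of type-2 and type-3 jobs run in the window. We have $n_2(C)=n_3(C)$ at unwasted times, and $|n_2(C)-n_3(C)|\le2$ always. Therefore
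$$|k_2-\sqrt2\,k_3|\le2\omega\le200wu.$$
Also $k_2+\sqrt2\,k_3\le3u$, and $k_2^2-2k_3^2$ is a nonzero integer. Hence $1\le600wu^2$, and $q=\Omega(w^{-1/2})$. ∎
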